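# Random Diminution: Polylogarithmically Many Values per Item Suffice for Safe Partition Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A diminution grounds an answer set program over part of its Herbrand universe. Its safety guarantees that partial answers extend, but does not identify a small grounding that still contains a complete solution. We find such groundings for *partition programs*. These assign one of $q$ values to each of $n$ items, and test the items sharing a value with an arbitrary disjunctive program that sees only those items.

Suppose that the program is consistent, its values are interchangeable, and every diminution that deletes only items is safe. We prove that a random choice of $O(\log^2 n)$ values per item, in expectation, preserves a complete solution with probability at least $1-1/n$. The constant is absolute, and the choice ignores the constraints. This extends palette sparsification from graph coloring to constraints of arbitrary form and arity, without a spare value.

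Under a bound on the number of disjoint sets that block an item, we also treat non-interchangeable values and unequal domain sizes, with $O(\log^4 n)$ values per item. Under the same bound, a different distribution with $O(\log^5 n)$ values per item lets us find the solution with near-linearly many feasibility tests. Independent sampling needs $\Omega(\log n)$ values. If the blocking bound is relaxed by one, it can fail at every fixed rate below 1.

## 1 Introduction

An Answer Set Programming (ASP) system instantiates a program before searching for its answer sets, and the instantiation can exhaust memory even when the search is easy. Coloring, packing and scheduling problems are typical. They guess a value for each item,

```
{asg(X,C) : allowed(X,C)} = 1 :- item(X).
```

and then test the items that received the same value. With $n$ items and $q$ values, a rule that mentions $w$ items can have $qn^w$ ground instances.

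Yang, Zhu, Wu and Ji (2025) study grounding over a subset of the constants, which they call a *diminution*. A diminution is *safe* when its answer sets extend to those of the full program, and those of the full program restrict to it. Their experiments obtain large savings from heuristic restrictions, such as leaving each variable a few candidate values. These heuristics can destroy every solution, so their test instances are generated to keep one. This leaves two questions. Which restriction is guaranteed to keep a complete solution, and how much does it save?

We show that, for a broad class of encodings, safety itself supplies an answer. Consider a consistent program of the above form in which the values are interchangeable and each value is checked only on its own items. **If every diminution of the items is safe, then $O(\log^2 n)$ random values per item suffice with high probability** (Theorem 3). The check may use recursion, negation and disjunction, and may reject sets of any size. When $q=\Theta(n)$ and the check is fixed and has only item and value variables, the expected number of ground rules other than facts falls from as many as $\Theta(n^{w+1})$ to $n\,\mathrm{polylog}(n)$.

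Behind this is a combinatorial theorem about arbitrary set systems (Theorem 2). It assumes only that each item is blocked by fewer disjoint sets than it has values, and that empty sets and singletons are feasible. A greedy algorithm solves such an instance, but it may leave an item exactly one usable value, which a short random list will almost surely miss. Our proof creates room by opening two copies of a value, filling both, and only then tossing a coin to decide which copy is real.

Section 2 discusses earlier work, and Section 3 collects the tools. Section 4 states and proves the main results. Section 5 treats the size of the grounding, an algorithmic variant, and the limits of the hypotheses.

## 2 Related Works

Work on the grounding bottleneck includes database techniques for bottom-up instantiation (Kaufmann et al. 2016), *lazy grounding* (Dal Palù et al. 2009), *body-decoupled grounding* (Besin, Hecher, and Woltran 2022) and *constraint-aware guessing* (Semmelrock and Friedrich 2026). These methods retain all solutions. *Streamliners* (Voboril et al. 2026) and the heuristics of Yang et al. (2025) discard solutions and are validated experimentally.

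The closest mathematical result is the *palette sparsification theorem* of Assadi, Chen, and Khanna (2019): a graph of maximum degree $\Delta$ can, with high probability, be colored from random lists of $O(\log n)$ out of $\Delta+1$ colors. Kahn and Kenney (2024) obtain the sharp constant, also for arbitrary palettes of size $\Delta+1$. Halldórsson et al. (2022) obtain $O(\log^2 n)$ for palettes of size degree plus one. These proofs decompose the graph into sparse vertices and near-cliques. Assadi and Yazdanyar (2025) avoid the decomposition by bounding only the average list size, using the fact that each uncolored neighbor leaves a color free. Both approaches rely on conflicts being pairs. For graphs their bounds are better than ours. Our contribution is to remove all assumptions on the form of a conflict.

There are sparsification theorems for linear hypergraphs (Casselgren and Eriksson 2026), uncrowded hypergraphs (Dhawan, Methuku, and Vo 2026) and uniform hypergraphs (Czumaj et al. 2026). They concern edges of bounded size and palettes determined by the maximum degree, and are incomparable with our results. We know of no earlier theorem at the exact greedy bound for general set systems.

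We follow Ashvinkumar and Kenney (2024) in deriving sparsification from a *spread distribution*. They also observe that random greedy coloring is spread when many spare colors are available. Geometrically shrinking stages appear in other spread constructions (Sah, Sawhney, and Simkin 2023). Our delayed choice between two copies is analogous to the symmetrization of Vapnik and Chervonenkis (1971).

## 3 Preliminaries

### 3.1 Basic Definitions

We use function-free disjunctive programs, with constraints and built-in comparisons, under the answer set semantics (Gelfond and Lifschitz 1991). A program is *consistent* if it has an answer set. Its Herbrand universe is $HU(P)$. For $D\subseteq HU(P)$, the program $P|_D$ consists of the rule instances obtained by substituting constants of $D$ for variables.

Following Yang et al. (2025), $D$ is an *admissible diminution* if every answer set of $P|_D$ is contained in an answer set of $P$. It is *safe* if, in addition, every answer set of $P$ contains an answer set of $P|_D$.

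### 3.2 Spread Distributions and Concentration

The following theorem is due to Frankston et al. (2021). The dependence on $\varepsilon$ is from Rao (2020) and Bell (2023, Theorem 3 and Lemma 10).

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $\sigma$ be a random subset of a finite set $\Omega$, always of size at most $n$, where $n\ge2$. Suppose that $\Pr[R\subseteq\sigma]\le\kappa^{|R|}$ for every $R\subseteq\Omega$. Let $0<\varepsilon\le 1/2$, and let $W$ contain each element of $\Omega$ independently with probability $\min\{1,K_0\kappa\ln(n/\varepsilon)\}$. Then, with probability at least $1-\varepsilon$, the set $W$ contains a set in the support of $\sigma$.*

We also use three standard bounds for a sum $Z$ of independent random variables.

- *Hoeffding.* If there are at most $m$ summands, each in $[0,1]$, then $\Pr[Z\ge \mathbb EZ+t]\le e^{-2t^2/m}$.
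- *Chernoff.* If the summands are in $[0,1]$ and $0<\gamma<1$, then $\Pr[Z\le(1-\gamma)\mathbb EZ]\le e^{-\gamma^2\mathbb EZ/2}$.
- *Bernstein.* If the summands are in $[-1,1]$ and $\operatorname{Var}Z\le\mu$, then $\Pr[Z\le\mathbb EZ-t]\le e^{-t^2/(2\mu+4t/3)}$.

## 4 Definitions and Properties of Random Diminution

### 4.1 Definitions

The constants are divided into *items*, *values* and *auxiliary constants*, listed by `item/1`, `val/1` and `aux/1`. The facts `allowed(v,c)` give each item $v$ a nonempty set $L(v)$ of values. We write $V$ for the set of items, $n=|V|\ge2$, and $q_v=|L(v)|$.

**Definition 1 (Partition Program).** A *partition program* consists of facts over input predicates, including the four above, together with a generator and a check. The *generator* is

```
asg(X,C)   :- allowed(X,C), not other(X,C).
other(X,C) :- allowed(X,C), asg(X,C1), C != C1.
done(X)    :- asg(X,C).
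           :- item(X), not done(X).
```

The *check* is a finite set of disjunctive rules and constraints without item or value constants. Their heads use fresh *check predicates*. Their bodies use input predicates, check predicates, `asg` and comparisons. Each rule has a variable `C` such that:

1. `val(C)` is in the positive body;
2. `C` is the last argument of every atom over `asg` or a check predicate;
3. every other variable `X` has a *guard* in the positive body, either `asg(X,C)` or `aux(X)`. We call `X` an item variable or an auxiliary variable accordingly.

**Example 1 (Acyclic Classes).** This check requires the items of each value to induce an acyclic subgraph of a digraph. Its minimal conflicts have unbounded size.

```
reach(X,Y,C) :- val(C), asg(X,C), asg(Y,C), arc(X,Y).
reach(X,Z,C) :- val(C), asg(X,C), asg(Y,C), asg(Z,C),
                reach(X,Y,C), arc(Y,Z).
             :- val(C), asg(X,C), reach(X,X,C).
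```

**Definition 2 (Assignment System).** An *assignment system* consists of items $V$, lists $L(v)$, and, for each value $c$, a family $\mathcal F_c$ of subsets of $V_c=\{v:c\in L(v)\}$. A *solution on* $U\subseteq V$ is a map $\sigma$ on $U$ with $\sigma(v)\in L(v)$ for all $v\in U$ and $\sigma^{-1}(c)\in\mathcal F_c$ for all $c$. A *solution* is a solution on $V$. We identify $\sigma$ with its set of pairs $(v,\sigma(v))$.

The values are *interchangeable* if every item is allowed every value and all the families $\mathcal F_c$ are equal.

A partition program defines a system as follows. Let $\mathrm{Chk}(c,S)$ consist of the input facts, the facts `asg(v,c)` for $v\in S$, and the instances of the check with `C` equal to $c$. For $S\subseteq V_c$, put $S\in\mathcal F_c$ if $\mathrm{Chk}(c,S)$ is consistent.

**Definition 3 (Item and Value-Wise Diminution).** For $U\subseteq V$, the *item diminution* $D_U$ is $HU(P)\setminus(V\setminus U)$.

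A *value-wise diminution* is a set $W$ of allowed pairs. The program $P^W$ is obtained by adding `dom(X,C)` to the bodies of the first two generator rules, and adding the facts `dom(v,c)` for $(v,c)\in W$.

Thus $P^W$ grounds the check for each value $c$ over its own set of items $W_c=\{v:(v,c)\in W\}$. This is the candidate-list form of restriction used by Yang et al. A single subset of constants would not serve our purpose. Deleting an item leaves it unassigned, and deleting a color makes a $q$-clique with $q$ colors uncolorable.

**Proposition 1.** *Let $P$ be a partition program.*

1. *The `asg` parts of the answer sets of $P|_{D_U}$ are exactly the solutions on $U$.*
2. *The `asg` parts of the answer sets of $P^W$ are exactly the solutions contained in $W$.*
3. *Every answer set of $P^W$, without its `dom` facts, extends to an answer set of $P$ with the same `asg` atoms.*

**Proof.** Apply the splitting theorem (Lifschitz and Turner 1994), with the facts and the generator at the bottom. The answer sets of the bottom correspond to the maps $\sigma$ that give each item under consideration exactly one permitted value.

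After partial evaluation by $\sigma$, the check falls into one program for each value. By condition 2 of Definition 1, these programs have disjoint sets of atoms, and the one for $c$ is consistent exactly when $\mathrm{Chk}(c,\sigma^{-1}(c))$ is. This proves parts 1 and 2. For part 3, add the missing `other` atoms, which the check does not mention. ∎

**Definition 4 (Robust System).** A set $B$ *blocks* $v$ if, for some $c\in L(v)$, we have $B\in\mathcal F_c$ and $B\cup\{v\}\notin\mathcal F_c$. Let $b(v)$ be the largest number of pairwise disjoint sets that block $v$. The system is *robust* if every $\mathcal F_c$ contains the empty set and all singletons of $V_c$, and
$$b(v)<q_v\qquad\text{for every item }v.$$

In a robust system, a set that blocks $v$ is nonempty and does not contain $v$. In particular, $b(v)\le n-1$.

**Example 2.** For graph coloring with a common palette, $b(v)$ is the degree of $v$, so robustness means $q\ge\Delta+1$. In Example 1, on a loopless digraph, $b(v)$ is at most the largest number of directed cycles through $v$ that are otherwise disjoint.

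### 4.2 Properties

Robustness is what safety amounts to when the values are interchangeable. Call a system *safe* if, for every $U\subseteq V$, each solution on $U$ extends to a solution and each solution restricts to a solution on $U$. If all item diminutions of a partition program are safe, then its system is safe by Proposition 1.

**Proposition 2.** *Suppose that a system has a solution and has $q$ interchangeable values, with common family $\mathcal F$. It is safe if and only if it is robust and $\mathcal F$ is closed under subsets.*

**Proof.** Assume safety. Restricting a solution to $\emptyset$ and to singletons shows that these sets lie in $\mathcal F$.

Let $S'\subseteq S\in\mathcal F$. A constant map on $S$ is a solution on $S$. Extending it to $V$ and restricting to $S'$ shows that $S'\in\mathcal F$.

Suppose that disjoint sets $B_1,\dots,B_q$ block $v$. Giving $B_i$ the $i$-th value is a solution on their union. Its extension gives $v$ some value, say the $i$-th. Then $B_i\cup\{v\}\in\mathcal F$, a contradiction.

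Conversely, closure under subsets gives restriction. The $q$ classes of a partial solution cannot all block a new item, so items can be added one at a time. ∎

We can now state the main results.

**Theorem 2.** *There is an absolute constant $K$ with the following property. In a robust system with $n$ items, let $W$ contain each allowed pair $(v,c)$ independently with probability $\min\{1,\ell/q_v\}$. Then $W$ contains a solution with probability at least $1-1/n$, provided that either*

*(a) all lists have the same size and $\ell\ge K\ln^2n$, or*

*(b) $\ell\ge K\ln^4n$.*

**Theorem 3.** *Let $P$ be a consistent partition program with $n$ items and $q$ interchangeable values, all of whose item diminutions are safe. Let $W$ contain each item–value pair independently with probability $p=\min\{1,K\ln^2n/q\}$. Then $P^W$ is consistent with probability at least $1-1/n$. Each of its answer sets assigns all items and, without the `dom` facts, extends to an answer set of $P$.*

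**Proof.** The system of $P$ is robust by Propositions 1 and 2. Apply Theorem 2(a) and Proposition 1. ∎

**Corollary 1.** *Let $H$ be a hypergraph on $n$ vertices, with edges of any sizes at least two. Suppose that no vertex $v$ lies in $q$ edges that pairwise intersect only in $v$. If each vertex keeps each of $q$ colors independently with probability $\min\{1,K\ln^2n/q\}$, then with probability at least $1-1/n$ the kept colors admit a coloring with no monochromatic edge.*

**Proof.** Let $\mathcal F$ consist of the sets that contain no edge. A set blocking $v$ contains $e\setminus\{v\}$ for some edge $e\ni v$, so $b(v)<q$. Apply Theorem 2(a). ∎

The hypothesis of Corollary 1 is the classical greedy condition for hypergraph coloring (see Berge 1989, Chapter 4). We derive Theorem 2 from the following statement.

**Theorem 4.** *Every robust system has a random solution $\sigma$ such that, for every set $R$ of allowed pairs,*
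$$\Pr[R\subseteq\sigma]\le\prod_{(v,c)\in R}\frac{h}{q_v}.$$
*Here $h=O(\log n)$ if all lists have the same size, and $h=O(\log^3n)$ in general. The implied constants are absolute.*

**Proof of Theorem 2 from Theorem 4.** Let $Q$ be a common multiple of the $q_v$. Replace each pair $(v,c)$ by $Q/q_v$ copies. For each pair of $\sigma$, choose one copy uniformly and independently. The resulting random $n$-element set satisfies Theorem 1 with $\kappa=h/Q$.

Take $\varepsilon=1/n$, and keep a pair whenever one of its copies is sampled. The pairs are kept independently, each with probability at most $\min\{1,2K_0h\ln n/q_v\}$. They contain a solution with probability at least $1-1/n$. Keeping more pairs can only increase this probability. ∎

### 4.3 Construction of a Spread Solution

Fix a robust system. Put $\Lambda=5\ln n$ and $\mu_k(v)=2^{1-k}q_v$.

We introduce the values in stages. Each stage opens slightly more than half of the remaining values, in two copies each. Every item then sees more bins than it has values, so many bins accept it. Discarding a random copy of each value displaces an item with probability about one half. The chance that an item is still unplaced therefore shrinks at the same rate as the number of unopened values.

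**Definition 5 (Schedule).** A *schedule* consists of an integer $0\le T\le n$, positive numbers $\delta_1,\dots,\delta_T$ with sum at most $1/2$, and integers $T_v\in\{0,\dots,T\}$ for $v\in V$, such that
$$\delta_k^2\,\mu_k(v)\ge36\Lambda\qquad(1\le k\le T_v).\tag{1}$$

Let $\delta=\min_k\delta_k$, with $\delta=1$ if $T=0$. For $1\le k\le T_v$, define
$$a_k(v)=\frac{\delta_k\mu_k(v)}4,\qquad \eta_k(v)=\sqrt{\frac{\Lambda}{a_k(v)}}.$$
We omit the argument $v$ when it is clear.

By (1), $a_k\ge\sqrt{\Lambda\mu_k}$, so $\eta_k\le(\Lambda/\mu_k)^{1/4}$. Also $\mu_k\ge144\Lambda$ for $k\le T_v$, because $\delta_k\le1/2$. Since $\mu_k$ halves at each step,
$$\sum_{k\le T_v}\eta_k(v)\le\frac{144^{-1/4}}{1-2^{-1/4}}<2.\tag{2}$$

Give each value $c$ an independent *level* $\lambda(c)\in\{1,\dots,T+1\}$, with
$$\Pr[\lambda(c)\ge k]=\rho_k:=2^{1-k}\prod_{j<k}(1-\delta_j)\qquad(1\le k\le T+1).$$

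**Lemma 1.** *With probability at least $1-n^{-3}$, for all $v$ and all $1\le k\le T_v$,*
$$|\{c\in L(v):\lambda(c)=k\}|-|\{c\in L(v):\lambda(c)>k\}|\ \ge\ a_k(v).\tag{3}$$

**Proof.** Since $\sum_j\delta_j\le1/2$, we have $\mu_k/2\le q_v\rho_k\le\mu_k$. The left side of (3) is a sum of independent variables in $\{-1,0,1\}$. Its mean is
$$q_v(\rho_k-2\rho_{k+1})=\delta_kq_v\rho_k\ge2a_k,$$
and its variance is at most $q_v\rho_k\le\mu_k$.

Apply Bernstein's inequality with $t=a_k\le\mu_k/8$. The probability that (3) fails is at most
$$\exp\left(-\frac{\delta_k^2\mu_k^2/16}{13\mu_k/6}\right)\le e^{-\delta_k^2\mu_k/36}\le n^{-5}.$$
There are at most $n^2$ pairs $(v,k)$. ∎

Fix levels satisfying (3). A *bin* has a value $c$ and holds a set $S\in\mathcal F_c$. It *accepts* $v$ if $c\in L(v)$ and $S\cup\{v\}\in\mathcal F_c$.

**Algorithm 1 (Twin Bins).** Initially there are no bins, and all items are unplaced. For $k=1,\dots,T$, perform stage $k$:

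1. Open two empty bins for each value of level $k$. These bins are *new*. Bins remaining from earlier stages are *old*.
2. Process, in a fixed order, each unplaced item $v$ with $k\le T_v$. Let $A$ be the set of bins that accept $v$. If at least half of them are old, let $A'$ be the old bins in $A$. Otherwise, let $A'$ be the new bins in $A$. Put $v$ in a uniformly random bin of $A'$.
3. For each value of level $k$, toss an independent fair coin and discard one of its two bins. The items of that bin become unplaced again.

Finally, open one empty bin for each value of level $T+1$. Put each unplaced item, in turn, into the first bin that accepts it. Output the map $\sigma$ that sends each item to the value of its bin.

**Lemma 2.** *Whenever $v$ is processed in stage $k$, we have $|A|\ge a_k(v)$ and $|A'|\ge a_k(v)/2$. The algorithm always outputs a solution.*

**Proof.** In stage $k$, each value of lower level has one bin, each value of level $k$ has two, and the other values have none. By (3), at least $q_v+a_k$ bins have values in $L(v)$. Those that do not accept $v$ hold pairwise disjoint nonempty sets that block $v$. There are at most $b(v)<q_v$ of them, which gives both bounds.

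In the final step, exactly $q_v$ bins have values in $L(v)$, so one of them accepts $v$. At the end, every value $c$ has one bin, and its content lies in $\mathcal F_c$. ∎

For the analysis, toss all coins in advance, and call a bin *doomed* if it will be discarded. Old bins are never doomed. A set $E$ of bins present in stage $k$ is *unlucky for* $(v,k)$ if more than $(\frac12+\eta_k(v))|E|$ of its bins are doomed.

**Lemma 3.** *Let $E$ be a random set of at least $a_k(v)/2$ bins present in stage $k$, independent of the coins of level $k$. Then $E$ is unlucky for $(v,k)$ with probability at most $n^{-5}$.*

**Proof.** Condition on $E$. A value of level $k$ with both bins in $E$ contributes exactly one doomed bin. A value of level $k$ with one bin in $E$ contributes a fair bit. The number of doomed bins is thus a sum of at most $|E|$ independent variables in $[0,1]$, with mean at most $|E|/2$. Hoeffding's inequality bounds the probability by $e^{-2\eta_k^2|E|}\le e^{-\Lambda}$. ∎

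Step 2 of stage $k$ does not depend on the coins of level $k$, so Lemma 3 applies to every set $A'$. Let $G$ be the event that no set $A'$ used by the algorithm is unlucky. Then $\Pr[G]\ge1-n^{-3}\ge1/2$.

One coin can displace many items at once, so the fates of different items are correlated. The next lemma handles this by fixing the coins and using only the randomness of step 2.

**Lemma 4.** *For every set $R$ of allowed pairs,*
$$\Pr[R\subseteq\sigma\mid G]\le\prod_{(v,c)\in R}2e^4\left(2^{-T_v}+\frac{16}{\delta q_v}\right).$$

**Proof.** We may assume that $R=\{(v,c_v):v\in U\}$ for a nonempty set $U$ of items, since $\sigma$ gives each item one value. For $v\in U$, define $f_{T_v+1}(v)=1$ and, for $k=T_v,\dots,1$,
$$f_k=\max\left\{\frac2{a_k},\ \Big(\frac12+\eta_k\Big)f_{k+1}+\frac2{a_k}\,\mathbf 1[\lambda(c_v)=k]\right\}.\tag{4}$$

Condition on all coins. Each choice in step 2 is still uniform on $A'$, and whether $A'$ is unlucky is determined before the choice is made.

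Give each $v\in U$ a weight, initially $f_1(v)$. When $v$ chooses a bin in stage $k$, its weight becomes

- $f_{k+1}(v)$, if the bin is doomed;
- $1$, if the bin is not doomed and has value $c_v$;
- $0$, otherwise.

Weights change at no other time. Let $\Phi$ be the product of the weights, except that $\Phi$ is set to zero permanently as soon as any item meets an unlucky set $A'$.

We claim that $\Phi$ is a supermartingale. It suffices to consider a choice by some $v\in U$, in stage $k$, from a set $A'$ that is not unlucky. The current weight of $v$ is $f_k$, and no other weight changes.

- If $A'$ consists of old bins, none is doomed and at most one has value $c_v$. The expected new weight is at most $1/|A'|\le2/a_k$.
- If $A'$ consists of new bins, the chosen bin is doomed with probability at most $\frac12+\eta_k$. At most one bin of $A'$ has value $c_v$ and is not doomed, and there is none unless $\lambda(c_v)=k$. The expected new weight is at most the second term of (4).

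In both cases the expected new weight is at most $f_k$, which proves the claim.

If $G$ holds and $R\subseteq\sigma$, then all weights equal 1 after stage $T$. Indeed, each $v\in U$ either sits in the surviving bin of value $c_v$ or is unplaced with weight $f_{T_v+1}=1$. Averaging over the coins gives
$$\Pr[G\text{ and }R\subseteq\sigma]\le\prod_{v\in U}f_1(v).\tag{5}$$

It remains to bound $f_1(v)$. For $k\le T_v+1$, put $\pi_k=\prod_{j<k}(\frac12+\eta_j)$. By (2), $\pi_k\le e^42^{1-k}$. Hence, for $k\le T_v$,
$$\frac{2\pi_k}{a_k}\le\beta:=\frac{8e^4}{\delta q_v}.$$
Multiplying (4) by $\pi_k$ yields
$$\max\{\beta,\pi_kf_k\}\le\max\{\beta,\pi_{k+1}f_{k+1}\}+\beta\,\mathbf 1[\lambda(c_v)=k].$$
The indicator is nonzero for at most one $k$. Therefore
$$f_1\le\pi_{T_v+1}+2\beta\le e^4\left(2^{-T_v}+\frac{16}{\delta q_v}\right).$$
Substitute this in (5), and use $1/\Pr[G]\le2\le2^{|U|}$. ∎

**Proof of Theorem 4.** First suppose that $q_v\le n$ for all $v$. We use the output of Algorithm 1 conditioned on $G$, with one of two schedules.

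*Equal sizes.* Let $q_v=q$. Let $T$ be the largest $k\ge1$ with $\mu_k\ge10^4\Lambda$, or $0$ if there is none. Then $T\le\log_2n$. Put $T_v=T$ and
$$\delta_k=\frac1{4T}+6\sqrt{\Lambda/\mu_k}\qquad(1\le k\le T).$$
Condition (1) holds, and
$$\sum_k\delta_k\le\frac14+\frac{0.06}{1-2^{-1/2}}<\frac12 .$$
We have $2^{-T}q<10^4\Lambda$ and $1/\delta=O(\log n)$. Lemma 4 gives $h=O(\log n)$.

*Arbitrary sizes.* Put $T=\lceil\log_2n\rceil$ and $\delta_k=1/(2T)$. Let $T_v$ be the largest $k\ge1$ with $\mu_k(v)\ge144\Lambda T^2$, or $0$ if there is none. Then $T_v\le T$, condition (1) holds, and $2^{-T_v}q_v<144\Lambda T^2$. Lemma 4 gives $h=O(\log^3n)$.

Finally, suppose that some lists have more than $n$ values. Replace each such list, independently, by a uniformly random $n$-element subset, and restrict the families $\mathcal F_c$ accordingly. No $b(v)$ increases, and $b(v)\le n-1$, so the system remains robust. Equal sizes remain equal. A set $R$ of pairs with distinct items survives the replacement with probability $\prod_{(v,c)\in R}\min\{1,n/q_v\}$. Multiplying by the bound for the restricted system proves the theorem. ∎

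## 5 Implementation and Limits

### 5.1 Implementation

To apply Theorem 3, one samples the `dom` facts and passes $P^W$ to an ordinary bottom-up grounder. Such a grounder produces a rule instance only if its positive body atoms are potentially derivable. An instance of the check whose item variables take $j$ distinct items is therefore produced with probability at most $p^j$.

**Corollary 2.** *In Theorem 3, fix a check with no auxiliary variables and at most $w$ item variables per rule. Apart from facts, the expected number of ground rules of $P^W$ is*
$$O\!\left(n\log^4n+q\left(1+\frac{n\log^2n}{q}\right)^{w}\right).$$
*For $q=\Theta(n)$ this is $n\,\mathrm{polylog}(n)$. For $w\ge2$, the unrestricted check can have $\Theta(n^{w+1})$ instances.*

**Proof.** An item that keeps $d$ values contributes $O((1+d)^2)$ generator rules, and $d$ is binomial with mean $O(\log^2n)$. A value $c$ contributes $O((1+|W_c|)^w)$ check rules, and $|W_c|$ is binomial with mean $np$. A binomial variable $Z$ satisfies $\mathbb E(1+Z)^w=O((1+\mathbb EZ)^w)$ for fixed $w$.

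For the last statement, take $n=(w-1)q$ and a single constraint that forbids $w$ distinct items from sharing a value. Its item diminutions are safe. ∎

Theorem 2 guarantees a solution inside $W$ and leaves the search to the solver. With a different distribution on $W$, the search is also efficient. A *test* decides whether $S\in\mathcal F_c$ for some $S\subseteq W_c$. For a partition program, this is a consistency check of $\mathrm{Chk}(c,S)$.

**Theorem 5.** *From the lists alone, one can sample in polynomial time a set $W$ of allowed pairs in which every item keeps $O(\log^5n)$ values in expectation. For every robust system with these lists, an algorithm that shares the sampler's random choices finds a solution in $W$ with probability at least $1-1/n$. It makes $O(n\log^5n)$ tests in expectation and otherwise runs in polynomial time.*

As in the asymmetric theorem of Assadi and Yazdanyar (2025), a few items receive long lists. The proof is in the Appendix.

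### 5.2 Limits

The next result shows that a logarithm is necessary and that natural weakenings of the hypotheses fail. For graphs, the failure of palette sparsification with $\Delta$ colors is known (Assadi, Kumar, and Mittal 2023). Part 2 shows how severe the failure is for general constraints.

**Proposition 3.** *Let every item be allowed all $q$ values, and keep each pair independently with probability $p$. In each case below, there are systems that have a solution but for which the probability of keeping one tends to 0 as $q\to\infty$.*

1. *The system is robust, the values are interchangeable, and $p\le(1-\varepsilon)\ln n/q$ for a fixed $\varepsilon>0$.*
2. *The values are interchangeable, $\mathcal F$ is closed under subsets, $b(v)\le q$ for all $v$, and $p<1$ is fixed.*
3. *The system is safe, the values need not be interchangeable, and $p<1$ is fixed.*
4. *The values are interchangeable, every solution on a subset of the items extends to a solution, and $p<1$ is fixed.*

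**Proof.**

1. Take $n=q$, and let $\mathcal F$ consist of the sets of size at most one. A solution uses every value. The probability that every value is kept by some item is $(1-(1-p)^n)^n\le\exp(-n^{\varepsilon-o(1)})$.
2. Take $n=q^2+1$. Let $\mathcal F$ consist of the sets of size at most $q$ and one set $Y$ of size $q+1$. Blocking sets have at least $q$ items, so $b(v)\le q$. Solutions exist, and each has $Y$ as a class. The probability of keeping one is at most $qp^{q+1}$.
3. Take $n=q^2$. One special value accepts every set, and the others accept the sets of size at most one. This system is safe. A solution gives the special value to at least $n-q+1$ items, but with probability tending to 1 only $(p+o(1))n$ items keep it.
4. Take $n=q$ and $\mathcal F=\{\emptyset,V\}$. There are solutions only on $\emptyset$ and on $V$, so all of them extend. Solutions are constant maps, and the probability of keeping one is at most $qp^n$. ∎

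## 6 Conclusion

For consistent partition programs with interchangeable values, safety under deletion of items guarantees that a small random grounding contains a complete solution with high probability. The guarantee is independent of the form of the check. These instances can be solved greedily, so the result concerns the size of the grounding and does not cover instances that require backtracking. We have not determined whether $\log^2n$ can be lowered to $\log n$. It is also open whether a solution inside the independently sampled set of Theorem 2 can always be found with polynomially many tests.

## Appendix: Detailed Proof of Theorem 5

Shorten every list to at most $n$ values, which preserves robustness. Use the schedule for arbitrary sizes from the proof of Theorem 4, so that $T=\lceil\log_2n\rceil$ and $\delta_k=1/(2T)$. Draw the levels. If (3) fails, output $W=\emptyset$ and stop. Otherwise, toss all coins. This determines which bins are present in each stage and which are doomed.

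Put $M=\lceil\Lambda T^2\rceil$ and $N_k(v)=\lceil8Mq_v/a_k(v)\rceil$. For each $v$ and $k\le T_v$, independently draw

- a uniform index $u_{v,k}\in\{1,\dots,M\}$, and
- a sequence $Z_{v,k}$ of independent uniform bins among those present in stage $k$ whose values lie in $L(v)$.

For the analysis the sequences are infinite. Only their first $N_k$ entries are generated.

**The set $W$.** Let $k_v$ be the first $k\le T_v$ with
$$u_{v,k}\le\Big(\frac12-\eta_k-\frac1T\Big)M,\tag{6}$$
and put $k_v=T_v+1$ if there is none. If $k_v\le T_v$, item $v$ keeps the values of the first $N_k$ entries of $Z_{v,k}$, for all $k\le k_v$. Otherwise it keeps all of $L(v)$. None of this depends on the families $\mathcal F_c$.

Condition (6) fails with probability at most $\frac12+\eta_k+\frac1T+\frac1M\le\frac12+\eta_k+\frac2T$, independently for each $k$. By (2),
$$\Pr[k_v\ge k]\le e^82^{1-k}\qquad(k\le T_v+1).$$
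Since $2^{1-k}q_v/a_k=8T$, the expected number of values kept by $v$ is at most
$$e^8\sum_{k\le T_v}2^{1-k}N_k+e^82^{-T_v}q_v=O(MT^2+\Lambda T^2)=O(\log^5n).\tag{7}$$

**The algorithm.** Run Algorithm 1 with a different choice in step 2. Item $v$ scans $Z_{v,k}$ until it has met $M$ entries that accept it, counting repetitions. It reorders these entries so that the doomed ones come last, and takes the entry in position $u_{v,k}$. We first analyze this process with no limit on scanning.

The proof of Lemma 2 still gives $|A|\ge a_k$ and shows that the output is a solution. Given the coins and the past, the $M$ entries are independent and uniform on $A$. The index $u_{v,k}$ is uniform and independent of them, so the chosen bin is uniform on $A$, whatever the coins are. Consequently, the choices made through stage $k$, and hence the sets $A$ in that stage, are independent of the coins of level $k$.

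For each processed pair $(v,k)$, each of the following events has probability at most $n^{-5}$.

1. *The set $A$ is unlucky.* This is Lemma 3.
2. *The set $A$ is not unlucky, but more than $(\frac12+\eta_k+\frac1T)M$ of the $M$ entries are doomed.* Hoeffding's inequality gives the bound $e^{-2M/T^2}\le e^{-\Lambda}$.
3. *Fewer than $M$ of the first $N_k$ entries accept $v$.* At most $2q_v$ bins have values in $L(v)$, so the expected number of accepting entries is at least $N_ka_k/(2q_v)\ge4M$. Chernoff's inequality gives the bound $e^{-9M/8}\le e^{-\Lambda}$.

Together with Lemma 1, this shows that (3) holds and none of these events occurs with probability at least $1-4n^{-3}\ge1-1/n$.

In that case, an item processed in a stage that satisfies (6) chooses a bin that is not doomed. So an item $v$ with $k_v\le T_v$ is placed permanently by stage $k_v$, and it scans only the entries used to define $W$. Only items that keep their whole lists reach the final step. Every test and every placement therefore lies within $W$.

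The actual algorithm stops with failure if an item would scan more than $N_k$ entries, or if an item with $k_v\le T_v$ is unplaced after stage $k_v$. It agrees with the process above on the good event. The expected number of tests for each item is bounded by (7). ∎
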